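# The Frobenius Distance to Ill-Posedness of a Semidefinite Program Is NP-Hard to Approximate Within $n^{1/2-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** semidefinite programming, Slater constraint qualification, distance to ill-posedness, rank minimization, hardness of approximation.

**AMS subject classifications:** 90C22, 90C31, 90C60, 68Q17, 65F35

**Abstract**

This paper determines the best exponent with which nearness to ill-posedness, measured in the Frobenius norm, can be estimated efficiently for a semidefinite program, SDP. For matrices of order $n$, the auxiliary problem used in facial reduction gives this distance within a factor $\sqrt n$. We prove that, for every fixed $0<\varepsilon<1/2$, achieving the factor $n^{1/2-\varepsilon}$ is NP-hard, even when the identity is a feasible slack. The same holds for the angle between a subspace and the semidefinite cone.

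The construction also shows that it is NP-hard to decide whether a strictly feasible SDP has a feasible matrix of rank one or only feasible matrices of rank greater than $n^{1-\varepsilon}$. The reductions are deterministic and do not use the PCP theorem.

## 1 Introduction

Our goal is to find out how well a polynomial time method can tell how close an SDP is to losing the Slater constraint qualification, SCQ. We consider

$$\text{(P)}\qquad \sup_y\{b^Ty:\ \mathcal A^*y\preceq C\},\tag{1.1}$$

where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $C,A_1,\dots,A_m\in\mathbb S^n$. The SCQ asks for a $y$ with $\mathcal A^*y\prec C$. Write $\mathcal A_C(D):=(\mathcal A(D),\langle C,D\rangle)$. If (P) is feasible, the SCQ fails exactly when $\mathcal A_C(D)=0$ for some $0\ne D\succeq0$.

Cheung, Schurr and Wolkowicz [6] base their preprocessing of nearly ill-posed problems on the auxiliary problem

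$$\text{(AP)}\qquad \delta^*:=\min\{\|\mathcal A_C(D)\|:\ \operatorname{trace}D=\sqrt n,\ D\succeq0\}.\tag{1.2}$$

They use its solution to pass to a nearby degenerate problem, they bound the change in the data in the Frobenius norm, and they propose $\delta^*$ as a measure of nearness to infeasibility. In [6, Remark 3.12] they also mention the variant

$$\rho(\mathcal A,C):=\min\{\|\mathcal A_C(D)\|:\ \|D\|=1,\ D\succeq0\}.\tag{1.3}$$

This second number is the size of the smallest change in the data that makes $\delta^*$ zero. For $C\succeq0$ it is Renegar's distance to ill-posedness [17] of the constraint in (P). The two numbers satisfy $\rho\le\delta^*\le\sqrt n\,\rho$; see Proposition 2.2.

Thus (AP) can overstate the distance by a factor $\sqrt n$. Our main result is that no polynomial time method has a better exponent, unless P = NP.

**Theorem 1.1.** *Fix $0<\varepsilon<1/2$. Given integer matrices $A_1,\dots,A_m\in\mathbb S^n$, with $m$ and the entries polynomially bounded in $n$, it is NP-hard to distinguish between*

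$$\rho(\mathcal A,I)=1\qquad\text{and}\qquad\rho(\mathcal A,I)>n^{1/2-\varepsilon}.$$

For $0\neq D\succeq0$, the ratio $\|D\|/\operatorname{trace}D$ lies between $n^{-1/2}$ and $1$. Theorem 1.1 comes from the fact that, under linear constraints, these two extremes are hard to tell apart.

**Theorem 1.2.** *Fix $0<\varepsilon<1/2$. A deterministic polynomial time algorithm maps each 3SAT formula to a linear transformation $\mathcal B:\mathbb S^n\to\mathbb R^m$ with the following properties. Each component of $\mathcal B(D)$ is a signed sum of at most eight entries of $D$, and:*

1. *If the formula is satisfiable, then $\mathcal B(vv^T)=0$ for some $v\in\{\pm1\}^n$.*
2. *If the formula is unsatisfiable, then*
$$\|D\|\le n^{-1/2+\varepsilon}\operatorname{trace}D+n^7\|\mathcal B(D)\|,\qquad\forall D\succeq0.\tag{1.4}$$

Theorem 1.2 also gives the hardness factor $n^{1-\varepsilon}$ for semidefinite rank minimization, where the factor $n$ is trivial; see Corollary 5.4.

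Characterizations and estimates of the distance to ill-posedness appear in, e.g., [8, 16, 17]. Computations for SDP, in norms chosen for tractability, are in [7]. Exact computation in Euclidean norms is NP-hard already for the nonnegative orthant, because it includes testing copositivity [15]; see also [3]. For rank minimization, the results of [1] on sparse solutions give the factor $2^{\log^{1-\varepsilon}n}$ under quasi-polynomial reductions, and [5] treats the orthogonality dimension of graphs. We know of no earlier proof of the optimal exponent for either problem.

The proof adapts three ideas from outside optimization.

- The distance of an expander code [18, 19] has a sum of squares certificate. Such certificates are used for decoding by Jeronimo, Srivastava and Tulsiani [11].
- Suitable expander walks reduce bias at an almost optimal rate. This is due to Ta-Shma [20], and an operator version is in [10].
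- Nearly commuting projections can be rounded to an assignment by applying them in sequence, as in Kempe, Kobayashi, Matsumoto, Toner and Vidick [12].

We prove the versions that we need. The new step is to combine them in a chain of matrix valued moment matrices whose total order is only slightly larger than the length of the resulting code.

### 1.1 Outline

Section 2 gives the upper bounds, first for linear programming, LP, and then for SDP. Section 3 develops the three tools above. The hard instances are generated in Section 4, where Theorem 1.2 is proved. Section 5 derives Theorem 1.1 and the results for other norms, for angles, and for rank. Open questions are in Section 6.

### 1.2 Preliminary definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. To *approximate $\rho$ within a factor $F$* means to return a number in $[\rho,F\rho]$.

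If $D\succeq0$ is partitioned symmetrically into blocks $D_{ab}$, then $\|D_{ab}\|^2\le\|D_{aa}\|\|D_{bb}\|$. Hence

$$\|D\|\le\sum_a\|D_{aa}\|.\tag{1.5}$$

We let $J$ denote the orthogonal projection onto the vector of ones. We use the nonbipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak.

**Theorem 1.3** ([14])**.** *There are arbitrarily large integers $k$ with the following property. Given $S_0$, one can construct in time polynomial in $S_0$ a simple $k$-regular graph on at least $S_0$ vertices whose adjacency matrix $kH$ satisfies $\|H-J\|_2\le2/\sqrt k$.*

The following conventions lose no generality.

**Assumption 1.4.** *The number $\varepsilon$ is rational and fixed, and constants may depend on it. The formula has $N$ variables and $M\le8N^3$ clauses, each on three distinct variables. The number $N$ is sufficiently large.*

## 2 Framework for Estimating Nearness to Ill-Posedness

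The estimates in this section are elementary. They provide the benchmarks for the lower bounds.

### 2.1 The case of linear programming, LP

For the constraint $A^Ty\le c$ with $c\in\mathbb R^n$, let $A_c$ be $A$ with the row $c^T$ appended. The analogue of (1.3) is $r_2$, where

$$r_p:=\min\{\|A_cz\|:\ z\ge0,\ \|z\|_{\ell_p}=1\}.$$

One convex quadratic program gives $r_1$. A further $n$ of them give $r_\infty=\min_i\min\{\|A_cz\|:z\ge0,\ z_i=1\}$.

**Proposition 2.1.** $\sqrt{r_1r_\infty}\le r_2\le n^{1/4}\sqrt{r_1r_\infty}$.

*Proof.* The first inequality follows from $\|z\|^2\le\|z\|_{\ell_1}\|z\|_{\ell_\infty}$. For the second, multiply $r_2\le\sqrt n\,r_1$ by $r_2\le r_\infty$. □

So the exponent $1/2$ can be improved for LP.

### 2.2 The case of semidefinite programming, SDP

We measure a change in $(\mathcal A,C)$ by the norm of the change in $\mathcal A_C$. The spectral and Frobenius norms give the same distances below.

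**Proposition 2.2.** *Let $\rho=\rho(\mathcal A,C)$.*

1. *$\rho$ is the distance to the set of data for which $\delta^*=0$.*
2. *If $C\succeq0$, then $\rho$ is also the distance to the set of data for which the SCQ fails, and to the set of infeasible data.*
3. *$\rho\le\delta^*\le\sqrt n\,\rho$.*

*Proof.* 1. Let $D\succeq0$ and $\|D\|=1$. A perturbation that puts $D$ in the nullspace of $\mathcal A_C$ has norm at least $\|\mathcal A_C(D)\|$. The rank one perturbation $X\mapsto-\langle D,X\rangle\mathcal A_C(D)$ attains this bound.

2\. By separation, the SCQ fails for $(\mathcal A',C')$ if and only if some $D\succeq0$ with $\|D\|=1$ has $\mathcal A'(D)=0$ and $\langle C',D\rangle\le0$. Since $\langle C,D\rangle\ge0$, we then have $\|(\mathcal A_C-\mathcal A'_{C'})(D)\|\ge\|\mathcal A_C(D)\|\ge\rho$. Conversely, data with $\delta^*=0$ become infeasible when $C'$ is replaced by $C'-tI$, for any $t>0$.

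3\. Use $\|D\|\le\operatorname{trace}D\le\sqrt n\|D\|$ for $D\succeq0$. □

If $\rho>0$, the ellipsoid method [9] finds $\delta^*$ within a factor $2$ in time polynomial in the input size and $\log(2+1/\rho)$. For $C=I$ we have $\rho\ge1$. Therefore the factor $2\sqrt n$ is achievable in polynomial time on the class in Theorem 1.1.

## 3 Theory

We will encode each assignment $x\in\mathbb F_2^N$ as a long sign vector $v(x)$, in such a way that distinct assignments give almost orthogonal vectors. The linear constraints make a matrix $D\succeq0$ behave like a mixture of the matrices $v(x)v(x)^T$. In particular, each variable splits the diagonal blocks of $D$ into two semidefinite parts, one for each value.

Sections 3.1 and 3.4 are used to show that these two parts have a small inner product. Section 3.3 shows that, for an unsatisfiable formula, this is possible only if the blocks themselves have small norm.

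### 3.1 A code with a certificate of distance

Fix a degree $k_0\ge10^4$ as in Theorem 1.3 for which there is a binary linear code $\mathcal C_0$ of length $k_0$, dimension at least $3k_0/4$, and minimum distance at least $k_0/25$. The Gilbert–Varshamov bound gives such a code for all large $k_0$, since the binary entropy of $1/25$ is less than $1/4$.

Take a $k_0$-regular graph from Theorem 1.3 with $V\ge N$ vertices and normalized adjacency matrix $H_0$. Order the edges at each vertex. Consider the binary edge labelings whose restriction to the edges at each vertex lies in $\mathcal C_0$. They form a linear space of dimension at least $Vk_0/2-Vk_0/4\ge N$. Gaussian elimination gives a linear map $x\mapsto c(x)$ from $\mathbb F_2^N$ into this space such that $x_1,\dots,x_N$ occur among the coordinates of $c(x)$.

We use the following sets of real functions on $\mathbb F_2^N$:

- $\mathcal X_j$ is the set of distinct characters that are products of at most $j$ of the functions $(-1)^{c(x)_e}$. It includes the constant $1$.
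- $\mathcal P_j$ is the linear space with basis $\mathcal X_j$.
- $\Sigma_j$ is the cone of sums of squares of elements of $\mathcal P_j$.

For constant $j$, the set $\mathcal X_j$ can be listed in polynomial time. A function of $j$ coordinates of $c(x)$ lies in $\mathcal P_j$. If it is nonnegative, it also lies in $\Sigma_j$, as its square root depends on the same coordinates. We regard $x_i$ as a real function with values $0$ and $1$.

For a vertex $u$, let $g_u(x)=1$ if $c(x)$ is nonzero on some edge at $u$, and let $g_u(x)=0$ otherwise. Define

$$\sigma:=\frac1V\sum_ug_u\in\mathcal P_{k_0},\qquad q:=k_0^2.$$

**Lemma 3.1.** *The following hold.*

1. *$1-\sigma$ is the average of an explicit list of $V2^{k_0}$ characters from $\mathcal X_{k_0}$, with repetitions allowed.*
2. *$\sigma$, $1-\sigma$ and $V\sigma-x_i$ belong to $\Sigma_q$, for every $i$.*
3. *$\frac{49}{50}\sigma-\sigma(1-\sigma)^2\in\Sigma_{2q}$.*

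*Proof.* Item 1 follows by expanding $1-g_u=\prod_{e\ni u}\frac12\big(1+(-1)^{c(x)_e}\big)$.

Each function in Item 2 is a sum of nonnegative functions of $k_0$ coordinates. For the last one, note that $g_u\ge x_i$ when $u$ is an end of the edge carrying $x_i$.

For Item 3, let $g=(g_u)$. Since $g_u^2=g_u$,

$$\sigma^2-\frac{\sigma}{50}=\frac1V\sum_ug_u\Big((H_0g)_u-\frac1{25}\Big)+\frac1V\,g^T\Big(J+\frac1{50}I-H_0\Big)g.\tag{3.1}$$

If $g_u=1$, then at least $k_0/25$ edges at $u$ are nonzero, and so $(H_0g)_u\ge1/25$. Each term of the first sum is therefore a nonnegative function of at most $q$ coordinates. The matrix in the last term is positive semidefinite, because $\|H_0-J\|_2\le1/50$. Hence $\sigma^2-\sigma/50\in\Sigma_q$. Finally,

$$\tfrac{49}{50}\sigma-\sigma(1-\sigma)^2=\big(\sigma^2-\tfrac1{50}\sigma\big)+\sigma^2(1-\sigma).\qquad\square$$

### 3.2 Matrix valued moments

The following is a matrix valued form of the moment matrices in [13].

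**Definition 3.2.** *A linear map $\Psi:\mathcal P_{2d}\to\mathbb S^p$ is* positive *if its moment matrix*

$$\Gamma(\Psi):=\big(\Psi[\chi\chi']\big)_{\chi,\chi'\in\mathcal X_d}$$

*is positive semidefinite.*

A symmetric block matrix has the form $\Gamma(\Psi)$ if and only if its $(\chi,\chi')$ block depends only on the product $\chi\chi'$. Adding $tI$ to $\Psi[1]$, and leaving the other characters unchanged, adds $tI$ to $\Gamma(\Psi)$.

Let $\Psi$ be positive. Expanding in characters shows that

$$\sum_{a,b=1}^p\Psi[fu_au_b]_{ab}\ge0,\qquad\forall f\in\Sigma_{d-j},\ \ u_1,\dots,u_p\in\mathcal P_j.\tag{3.2}$$

In particular, $\Psi[f]\succeq0$ for $f\in\Sigma_d$.

### 3.3 Rounding nearly complementary splittings

For a clause $\gamma$, let $f_\gamma\in\mathcal P_3$ be the indicator function of the assignments that violate $\gamma$. It is essential that the next bound does not depend on the order $p$.

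**Lemma 3.3.** *Suppose that the formula is unsatisfiable. Let $\Psi:\mathcal P_{2d}\to\mathbb S^p$ be positive, with $d\ge4$. Suppose that $h\ge0$ satisfies*

$$\langle\Psi[1-x_i],\Psi[x_i]\rangle\le h^2\quad\forall i,\qquad\|\Psi[f_\gamma]\|\le h\quad\forall\gamma.$$

*Then $\|\Psi[1]\|\le81MN^2h$.*

*Proof.* By scaling, we may assume that $\|\Psi[1]\|=1$ and $h\le1$. For an assignment $a$ to at most four variables, let $Y_a$ be the value of $\Psi$ at its indicator function. Then $0\preceq Y_a\preceq\Psi[1]$.

*Step 1: a projection for each variable.* Fix $i$, and put $X=\Psi[1-x_i]$ and $Z=\Psi[x_i]$. Write $X-Z=X'-Z'$, with $X',Z'\succeq0$ and $X'Z'=0$. The matrix $E:=X-X'=Z-Z'$ satisfies

$$\|E\|^2=\langle X,Z\rangle-\langle X,Z'\rangle-\langle X',Z\rangle\le h^2.$$

Let $P_i^0$ be the orthogonal projection onto the range of $X'$, and let $P_i^1=I-P_i^0$. Then $P_i^1XP_i^1=P_i^1EP_i^1$ and $P_i^0ZP_i^0=P_i^0EP_i^0$. Both have norm at most $h$.

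Suppose that $a$ assigns the value $\tau$ to $x_i$, and put $P=P_i^{1-\tau}$. We have $Y_a\preceq X$ if $\tau=0$, and $Y_a\preceq Z$ if $\tau=1$. Thus $\|PY_aP\|\le h$, and

$$\|PY_a\|^2=\langle Y_a^{1/2}PY_a^{1/2},Y_a\rangle\le\|PY_aP\|\,\|Y_a\|\le h.\tag{3.3}$$

Now let $a$ assign at most three variables, not including $x_i$. Let $a\tau$ be its extension by $x_i=\tau$. From $Y_a=Y_{a0}+Y_{a1}$ and (3.3),

$$\|P_i^\tau Y_a-Y_{a\tau}\|\le2\sqrt h.\tag{3.4}$$

The matrix $O_i:=P_i^0-P_i^1$ is symmetric and orthogonal. By (3.4), $O_iY_a$ is within $4\sqrt h$ of the symmetric matrix $Y_{a0}-Y_{a1}$. Therefore

$$\|O_iY_a-Y_aO_i\|\le8\sqrt h.\tag{3.5}$$

*Step 2: a distribution on assignments.* The numbers

$$\pi(x):=\|P_N^{x_N}\cdots P_1^{x_1}\Psi[1]\|^2$$

sum to one. Fix a clause $\gamma$, and let $a$ be the assignment to its three variables that violates it. For every matrix $Y$,

$$P_i^0YP_i^0+P_i^1YP_i^1=\tfrac12(Y+O_iYO_i).$$

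Hence the probability under $\pi$ of violating $\gamma$ is an average of numbers $\|R_N\cdots R_1\Psi[1]\|^2$. Here $R_i=P_i^{a_i}$ for the variables of $\gamma$, and $R_i\in\{I,O_i\}$ for the others.

Let $a(i)$ be the restriction of $a$ to the variables of index at most $i$. Each $R_i$ is a contraction. Induction using (3.4) and (3.5) gives orthogonal matrices $Q_i$ with

$$\|R_i\cdots R_1\Psi[1]-Y_{a(i)}Q_i\|\le8i\sqrt h.$$

Since $Y_{a(N)}=\Psi[f_\gamma]$, the probability of violating $\gamma$ is at most $(8N\sqrt h+h)^2\le81N^2h$. Every assignment violates some clause, so $1\le81MN^2h$. □

### 3.4 An almost optimal contraction

Each stage of our construction multiplies the order of the matrices by a constant $K$. The next lemma provides a gain of almost the same factor. Its proof follows the plan of [20], carried out in a seminorm defined by a positive map.

**Lemma 3.4.** *There are constants $K\ge2$ and $\ell\ge k_0$ with the following property. In time polynomial in $N$, one can construct a directed multigraph on $S$ vertices, with all out-degrees equal to $K$, and a label $\psi_e\in\mathcal X_\ell$ for each arc $e$. Put*

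$$W_{ab}:=\frac1K\sum_{e:\,a\to b}\psi_e,\qquad d:=\ell+2q.$$

*Then every positive map $\Phi:\mathcal P_{2d}\to\mathbb S^S$ satisfies*

$$\sum_{i,a,b}\Phi[\sigma W_{ia}W_{ib}]_{ab}\le K^{-1+\varepsilon}\operatorname{trace}\Phi[\sigma].\tag{3.6}$$

*Proof.* Choose an integer $s\ge2/\varepsilon$, and then a degree $k\ge(s+2)^24^s$ as in Theorem 1.3. Set

$$\lambda:=2/\sqrt k,\qquad K:=k^s,\qquad\beta:=4^{-s}\lambda^{s-1}.$$

Choose an integer $r$ with $0.99^r\le\beta/2$, and put $\ell:=srk_0$. By Lemma 3.1, $(1-\sigma)^r$ is the average of a list $\Lambda$ of $(V2^{k_0})^r$ characters from $\mathcal X_{rk_0}$. We treat different positions in this list as different elements.

*Step 1: the graph and its labels.* Take a $k$-regular graph from Theorem 1.3, with $S\ge4s|\Lambda|^s/\beta^2$ vertices and normalized adjacency matrix $H$. We choose an element $z_j(a)\in\Lambda$ for each vertex $a$ and each $j=1,\dots,s$. Let $\nu$ be the distribution of $(z_1(a_1),\dots,z_s(a_s))$, for a uniformly random walk $a_1,\dots,a_s$. We require

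$$\sum_{w\in\Lambda^s}\big|\nu(w)-|\Lambda|^{-s}\big|\le\beta/2.\tag{3.7}$$

Suppose first that the choices are independent and uniform. Two independent walks have $a_j=a_j'$ for some $j$ with probability at most $s/S$. Otherwise their label sequences agree with probability $|\Lambda|^{-s}$. Hence

$$\sum_w\big(\nu(w)-|\Lambda|^{-s}\big)^2=\sum_w\nu(w)^2-|\Lambda|^{-s}$$

has expectation at most $s/S$. Its conditional expectations can be computed by summing over the polynomially many pairs of walks. So we can fix the choices one at a time without increasing the expectation. The Cauchy–Schwarz inequality then gives (3.7).

Each walk $a_1,\dots,a_{s+1}$ defines an arc from $a_1$ to $a_{s+1}$, with label $\prod_{j\le s}z_j(a_j)$. With $Z_j:=\operatorname{Diag}(z_j)$, this gives

$$W=Z_1HZ_2H\cdots Z_sH.$$

*Step 2: a seminorm.* For an $S\times S$ matrix $U$ with entries in $\mathcal P_\ell$, define

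$$\|U\|_\Phi^2:=\sum_{i,a,b}\Phi[\sigma U_{ia}U_{ib}]_{ab}.$$

By (3.2), this is the sum over the rows of $U$ of one positive semidefinite quadratic form. Hence $\|\cdot\|_\Phi$ is a seminorm. The following rules hold whenever all entries involved lie in $\mathcal P_\ell$.

- (a) $\|RU\|_\Phi\le\|R\|_2\|U\|_\Phi$ for a real matrix $R$. Indeed, $\|RU\|_\Phi^2=\operatorname{trace}RGR^T$, where $G\succeq0$ is the Gram matrix of the rows of $U$.
- (b) Multiplying each row of $U$ by a character preserves $\|U\|_\Phi$, since the square of a character is $1$.
- (c) $\|(1-\sigma)U\|_\Phi\le0.99\|U\|_\Phi$. This is (3.2) applied to Item 3 of Lemma 3.1.

Each index $j$ contributes at most $rk_0$ to the degrees in the products below. Thus all entries stay in $\mathcal P_\ell$.

*Step 3: the estimate.* For $i\le j$ we have

$$JZ_iHZ_{i+1}\cdots HZ_jJ=fJ,\tag{3.8}$$

where $f$ is the average of $z_i(a_i)\cdots z_j(a_j)$ over all walks. By (3.7), $f$ equals $(1-\sigma)^{r(j-i+1)}$ plus a combination of characters whose coefficients have absolute sum at most $\beta/2$. By (a)–(c), left multiplication by (3.8) multiplies the seminorm by at most $\beta$.

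Write $H=J+E$, where $\|E\|_2\le\lambda$, and expand $W$ into $2^s$ terms. The $s+1$ terms with at most one factor $J$ each have seminorm at most $\lambda^{s-1}\|I\|_\Phi$.

In each remaining term, choose two successive factors $J$ and substitute $E=H-J$ between them. This produces at most $2^s$ signed terms. Each contains a factor of the form (3.8), and its other factors do not increase the seminorm. Consequently

$$\|W\|_\Phi\le\big((s+1)\lambda^{s-1}+4^s\beta\big)\|I\|_\Phi=(s+2)\lambda^{s-1}\|I\|_\Phi.$$

Finally, $\|I\|_\Phi^2=\operatorname{trace}\Phi[\sigma]$ and $(s+2)^2\lambda^{2s-2}\le k^{2-s}\le K^{-1+\varepsilon}$. □

## 4 Generating Hard Instances

### 4.1 The construction

Let $\Omega_t$ be the set of walks with $t$ arcs in the multigraph of Lemma 3.4. Thus $\Omega_0$ is the vertex set, and $K^t$ walks in $\Omega_t$ start at each vertex. If the arc $e$ ends where $\omega\in\Omega_t$ starts, then $e\omega\in\Omega_{t+1}$ denotes their concatenation. Let $\psi_\omega$ be the product of the labels along $\omega$.

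---

**Algorithm 4.1:** Generating $\mathcal B$ from a 3SAT formula

1. Construct the code of Section 3.1 and the labeled multigraph of Lemma 3.4.

2. Put $L:=150\,|\mathcal X_d|\,MN^2VS^2$. Let $T$ be the least positive integer with
$$(T+1)L\le K^{\varepsilon T/2}.\tag{4.1}$$

3. Index the rows and columns of $D\in\mathbb S^n$ by the triples $(t,\chi,\omega)$, where $0\le t\le T$, $\chi\in\mathcal X_d$ and $\omega\in\Omega_t$. Let $\Gamma_t$ be the diagonal block of $D$ with first index $t$, partitioned according to $\chi$.

4. For each character in $\mathcal X_{2d}$, fix one factorization $\chi\chi'$ with $\chi,\chi'\in\mathcal X_d$. Let $D_t[\chi\chi']$ denote the $(\chi,\chi')$ block of $\Gamma_t$. Extend this notation linearly to $\mathcal P_{2d}$.

5. Output the system $\mathcal B(D)=0$ consisting of the following scalar equations.

   - **(E1)** Any two diagonal entries of $D$ are equal.
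   - **(E2)** Any two blocks of $\Gamma_t$ with the same product $\chi\chi'$ agree entrywise.
   - **(E3)** For $t<T$, $\chi\in\mathcal X_{k_0}$ and $e\omega,e'\omega'\in\Omega_{t+1}$,
   $$D_{t+1}[\chi]_{e\omega,\,e'\omega'}=D_t[\chi\psi_e\psi_{e'}]_{\omega,\omega'}.$$
   - **(E4)** $D_t[8f_\gamma]=0$ entrywise, for every $t$ and every clause $\gamma$.

---

The function $8f_\gamma$ is a signed sum of eight characters, so the equations have the form stated in Theorem 1.2. We have $L=N^{O(1)}$. The minimality of $T$ gives $T=O(\log N)$, and

$$K^T\le n\le2|\mathcal X_d|SK^T=N^{O(1)}.$$

Hence the algorithm runs in polynomial time.

**Remark 4.1.** The walks have length of order $\log N$, so an ordinary moment matrix of the corresponding degree would have order $N^{\Theta(\log N)}$. Equation (E3) links only the low degree moments of one stage to the preceding stage. Each stage then needs a moment matrix of the same constant degree $d$. The overhead $|\mathcal X_d|S$ is independent of $T$, and (4.1) absorbs it into $n^\varepsilon$.

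### 4.2 Proof of Theorem 1.2

*Item 1.* Let $x$ satisfy the formula, and define $v_{(t,\chi,\omega)}:=\chi(x)\psi_\omega(x)$. For $D=vv^T$,

$$D_t[f]_{\omega,\omega'}=f(x)\psi_\omega(x)\psi_{\omega'}(x).$$

Equations (E1) and (E2) are immediate. Equation (E3) follows from $\psi_{e\omega}=\psi_e\psi_\omega$, and (E4) from $f_\gamma(x)=0$.

*Item 2.* Suppose that the formula is unsatisfiable. By homogeneity, take $D\succeq0$ with $\operatorname{trace}D=n$. Put $\eta:=n^{-6}$. If $\|\mathcal B(D)\|>\eta$, then $\|D\|\le n\le n^7\|\mathcal B(D)\|$, and (1.4) holds. So we assume that every equation holds to within $\eta$, and we prove $\|D\|\le n^{1/2+\varepsilon}$.

*Step 1: exact moment matrices.* For $\chi\in\mathcal X_{2d}$, let $\Psi_t[\chi]$ be the symmetric part of $D_t[\chi]$, with $n\eta I$ added when $\chi=1$. By (E2),

$$\Gamma(\Psi_t)=\Gamma_t+F_t+n\eta I,$$

where the entries of $F_t$ have absolute value at most $\eta$. Since $\|F_t\|_2\le n\eta$, the map $\Psi_t$ is positive.

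Corresponding entries of $\Gamma(\Psi_t)$ and $\Gamma_t$ differ by at most $2n\eta$. By (E1), the entries of $D$ have absolute value at most $1+\eta$. It follows that:

- all entries of $\Gamma(\Psi_t)$ have absolute value at most $2$;
- the maps $\Psi_t$ satisfy (E3) to within $5n\eta$;
- $\|\Psi_t[f_\gamma]\|\le3n^2\eta\le1$ for every clause $\gamma$.

*Step 2: squaring the entries.* Define the linear map $\Phi_t:\mathcal P_{2d}\to\mathbb S^S$ on characters by

$$\Phi_t[\chi]_{ab}:=K^{-2t}\sum_{\omega,\omega'}\big(\Psi_t[\chi]_{\omega,\omega'}\big)^2,\tag{4.2}$$

where $\omega$ and $\omega'$ range over the walks in $\Omega_t$ that start at $a$ and $b$, respectively.

The Hadamard square $\Gamma(\Psi_t)\circ\Gamma(\Psi_t)$ is positive semidefinite by the Schur product theorem. We have $\Gamma(\Phi_t)=R^T(\Gamma(\Psi_t)\circ\Gamma(\Psi_t))R$, where $R$ averages over walks with a common starting vertex. Hence $\Phi_t$ is positive.

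Squaring (E3) and averaging gives, for each vertex $i$ and each $\chi\in\mathcal X_{k_0}$,

$$\Big|\Phi_{t+1}[\chi]_{ii}-\sum_{a,b}\Phi_t[\chi W_{ia}W_{ib}]_{ab}\Big|\le20n\eta.$$

Let $\mu_t:=\operatorname{trace}\Phi_t[\sigma]$ and $\kappa:=K^{-1+\varepsilon}$. By Item 1 of Lemma 3.1, the coefficients of $\sigma$ have absolute sum at most $2$. Lemma 3.4 therefore gives

$$\mu_{t+1}\le\kappa\mu_t+40Sn\eta.$$

Since $1-\sigma\in\Sigma_q$, we have $\mu_0\le\operatorname{trace}\Phi_0[1]\le4S$. Also $40Tn\eta\le1/n\le\kappa^T$. We conclude that

$$\mu_t\le5S\kappa^t,\qquad0\le t\le T.\tag{4.3}$$

*Step 3: near complementarity.* Obtain $\Psi_t'[f]$ from $\Psi_t[f]$ by setting to zero all entries whose two walks start at different vertices. The map $\Psi_t'$ is positive, because its moment matrix is, after a permutation, a direct sum of principal submatrices of $\Gamma(\Psi_t)$.

By (4.2), $\operatorname{trace}\Phi_t[\chi]=K^{-2t}\|\Psi_t'[\chi]\|^2$ for every character $\chi$. Applying this to the characters $1$ and $1-2x_i$ gives

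$$\operatorname{trace}\Phi_t[x_i]=2K^{-2t}\,\langle\Psi_t'[1-x_i],\Psi_t'[x_i]\rangle.$$

The left side is at most $V\mu_t$, since $V\sigma-x_i\in\Sigma_q$. So (4.3) yields

$$\langle\Psi_t'[1-x_i],\Psi_t'[x_i]\rangle\le h^2,\qquad h:=\big(3VSK^{(1+\varepsilon)T}\big)^{1/2}.$$

Moreover $\|\Psi_t'[f_\gamma]\|\le1\le h$. Lemma 3.3 now gives $\|\Psi_t'[1]\|\le81MN^2h$.

*Step 4: the norm of $D$.* Group the indices of $D$ according to $t$, $\chi$, and the starting vertex of $\omega$. There are $(T+1)|\mathcal X_d|S$ groups. The diagonal block of each group is within $2n^2\eta\le1$ of a principal submatrix of some $\Psi_t'[1]$. Its norm is therefore at most $82MN^2h$. By (1.5) and (4.1),

$$\|D\|\le(T+1)L\,K^{(1+\varepsilon)T/2}\le K^{(1/2+\varepsilon)T}\le n^{1/2+\varepsilon}.\qquad\square$$

## 5 Hardness Results

Throughout this section, $0<\varepsilon<1/2$ is fixed, and $\mathcal B$ is the output of Theorem 1.2 for the parameter $\varepsilon':=\varepsilon/4$. By Assumption 1.4, $n$ is large enough to absorb constant factors.

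### 5.1 Distance to ill-posedness

*Proof of Theorem 1.1.* Put $\mathcal A:=2n^8\mathcal B$ and $C:=I$. The matrices $A_i$ are integer, with polynomially bounded entries. If the formula is satisfiable, then $D=vv^T/n$ gives $\rho\le1$. Since $\operatorname{trace}D\ge\|D\|$ for all $D\succeq0$, we get $\rho=1$.

If the formula is unsatisfiable, then (1.4) gives, for all $D\succeq0$,

$$\|D\|\le n^{-1/2+\varepsilon'}\big(\operatorname{trace}D+\|\mathcal A(D)\|\big)\le\sqrt2\,n^{-1/2+\varepsilon'}\|\mathcal A_C(D)\|.\tag{5.1}$$

Hence $\rho\ge n^{1/2-\varepsilon'}/\sqrt2>n^{1/2-\varepsilon}$. □

**Remark 5.1.**

1. Unless P = NP, no polynomial time preprocessor always returns data that fail the SCQ at a distance within a factor $n^{1/2-\varepsilon}$ of the least possible. The size of its perturbation would separate the two cases.
2. The same hardness factor applies to the condition number $\|\mathcal A_C\|_2/\rho$. This number is polynomially bounded on our instances. The proof also allows any larger multiple of $\mathcal B$ of polynomial bit length, so the result holds as well for instances that are exponentially close to ill-posedness, relative to the norm of the data.
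3. One can require $\mathcal A$ to be onto, as in [6], at the cost of larger entries. Keep a maximal independent set of equations. By Cramer's rule, a multiplier of polynomial bit length then restores (5.1).

Let $\|\cdot\|_{(p)}$ denote the Schatten $p$-norm, and define $\rho_p$ by using $\|D\|_{(p)}=1$ in (1.3). Then $\rho_1=\delta^*/\sqrt n$ and $\rho_1\le\rho_p\le n^{1-1/p}\rho_1$. So (AP) estimates $\rho_p$ within the factor $n^{1-1/p}$.

**Corollary 5.2.** *Fix $1<p\le2$ and $0<\varepsilon<1-1/p$. It is NP-hard to approximate $\rho_p$ within the factor $n^{1-1/p-\varepsilon}$.*

*Proof.* Use the same instances. In the satisfiable case, $\rho_p=1$. Otherwise, Hölder's inequality and (5.1) give

$$\|D\|_{(p)}\le(\operatorname{trace}D)^{2/p-1}\|D\|^{2-2/p}\le\sqrt2\,n^{-(1-1/p)(1-2\varepsilon')}\|\mathcal A_C(D)\|.$$

Hence $\rho_p>n^{1-1/p-\varepsilon}$. □

### 5.2 The angle between a subspace and the cone

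For a subspace $\mathcal L$ that meets the semidefinite cone only at $0$, let

$$\theta(\mathcal L):=\min\{\operatorname{dist}(Y,\mathcal L):\ Y\succeq0,\ \|Y\|=1\}.$$

This is the sine of the smallest angle between $\mathcal L$ and the cone, and the reciprocal of the Grassmann condition number [2, 4]. It equals $\rho(\mathcal A,0)$ when the $A_i$ form an orthonormal basis of $\mathcal L^\perp$. The next result therefore shows that the hardness is not caused by poor scaling of the constraints.

**Corollary 5.3.** *Given a rational basis of a subspace $\mathcal L\subseteq\mathbb S^n$ with $\mathcal L\cap\mathbb S^n_+=\{0\}$, it is NP-hard to approximate $\theta(\mathcal L)$ within the factor $n^{1/2-\varepsilon}$.*

*Proof.* Choose a rational $\xi>0$, of polynomial bit length, with $\xi(3+n+n^7\|\mathcal B\|_2)\le n^{-1/2}$. Set

$$\mathcal L:=\{\operatorname{Diag}(D,-\xi\operatorname{trace}D):\ \mathcal B(D)=0\}\subseteq\mathbb S^{n+1}.$$

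Its only positive semidefinite element is $0$. In the satisfiable case, $Y=\operatorname{Diag}(vv^T/n,0)$ shows that $\theta\le\xi$.

In the unsatisfiable case, let $Y$ attain $\theta$. Let $\operatorname{Diag}(D,-\xi\operatorname{trace}D)$ be the nearest point of $\mathcal L$, and let $D'\succeq0$ be the leading block of $Y$. Then $\|D-D'\|\le\theta$. Since $D'\succeq0$ and $Y_{n+1,n+1}\ge0$, we have $-\sqrt n\,\theta\le\operatorname{trace}D\le\theta/\xi$. In particular $\xi|\operatorname{trace}D|\le\theta$. Applying (1.4) to $D'$ gives

$$1\le3\theta+\|D'\|\le3\theta+n^{-1/2+\varepsilon'}\Big(\frac\theta\xi+\sqrt n\,\theta\Big)+n^7\|\mathcal B\|_2\theta\le2n^{-1/2+\varepsilon'}\frac\theta\xi.$$

Thus $\theta>(n+1)^{1/2-\varepsilon}\xi$. □

### 5.3 Rank minimization

**Corollary 5.4.** *Consider rational systems $\mathcal A(X)=b$, $\operatorname{trace}X=1$, $X\in\mathbb S^n_+$, given together with a positive definite solution. It is NP-hard to distinguish between the following cases:*

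1. *some solution has rank one;*
2. *every solution has $\|X\|^2<n^{-1+\varepsilon}$, and hence rank greater than $n^{1-\varepsilon}$.*

*Proof.* Choose a rational $\xi>0$, of polynomial bit length, with $n^7\xi\|\mathcal B(I)\|\le1$. Consider the following system of order $2n$:

$$X=\operatorname{Diag}(D,tI_n)\succeq0,\qquad\mathcal B(D)=t\xi\,\mathcal B(I),\qquad\operatorname{trace}D+nt=1.$$

Taking $D=t\xi I$ and $t=1/(n+n\xi)$ gives a positive definite solution. In the satisfiable case, $D=vv^T/n$ and $t=0$ give a solution of rank one.

In the unsatisfiable case, (1.4) shows that every solution satisfies

$$\|X\|\le n^{-1/2+\varepsilon'}\operatorname{trace}D+t+t\sqrt n\le2n^{-1/2+\varepsilon'}.$$

Hence $\|X\|^2<(2n)^{-1+\varepsilon}$. The rank bound follows from $(\operatorname{trace}X)^2\le\|X\|^2\operatorname{rank}X$. □

## 6 Conclusions and future work

The auxiliary problem of [6] estimates the Frobenius distance to ill-posedness within a factor $\sqrt n$. We have shown that its exponent is the best possible for polynomial time methods, unless P = NP. The same is true in each Schatten norm with $1<p\le2$. The construction also gives the optimal exponent for semidefinite rank minimization. These are worst case statements, and the degree of the polynomial bounding the size of the reduction grows as $\varepsilon$ decreases.

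Two questions remain open. For LP, Proposition 2.1 gives the factor $n^{1/4}$, and we do not know whether this exponent is optimal. Our certificate (3.1) relies on semidefiniteness and has no immediate polyhedral replacement. For Schatten norms with $p>2$, inequality (5.1) still gives hardness within $n^{1/2-\varepsilon}$, while (AP) guarantees only $n^{1-1/p}$.
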